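\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Noisy SGD with Weight Decay Converges on Transformers:\\ Ergodicity Without Gradient Bounds, and Power-Law Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global convergence proofs for noisy stochastic gradient descent (SGD) usually assume that the gradient grows at most linearly, or else modify the algorithm. Transformer gradients can grow cubically. We prove that the unmodified algorithm with weight decay nevertheless converges, on any data and from any initialization, for Transformers of any size with a final LayerNorm and an untied output matrix. First, with any positive amount of Gaussian noise, the iterates are geometrically ergodic under a step-size condition that involves neither depth nor sharpness. If the final gain and bias are frozen, the condition is $0<\eta\lambda<2$, and it is also necessary. Second, for smooth activations and a fixed temperature, the iterates come within $\tilde O(\sqrt\eta)$ of the Gibbs measure in total variation after $\tilde O(1/\eta)$ steps and remain so forever. The constants do not depend on the data. Third, the actual equilibrium has tails bounded above and below by power laws, even with full batches and arbitrarily small steps. It therefore satisfies no Poincar\'e or log-Sobolev inequality. The convergence proofs replace gradient bounds by o-minimal geometry.
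\end{abstract}

\begin{IEEEkeywords}
Transformers, weight decay, stochastic gradient Langevin dynamics, geometric ergodicity, o-minimal structures, heavy tails.
\end{IEEEkeywords}

\section{Introduction}

Transformers are trained by stochastic gradient methods on a cross-entropy loss with weight decay. Das and Dutta \cite{DD} proposed that weight decay alone makes noisy SGD converge globally on this objective, with data-independent constants. Their argument uses a uniform bound on the gradient of the cross-entropy (in their Lemma~4) and a global Lipschitz bound on the gradient (in their Theorem~2). Neither bound holds. Lemma~\ref{lem:kick} below gives parameters of norm $O(s)$, with fixed embeddings, at which the gradient has norm of order $s^3$.

Explicit discretizations of Langevin dynamics with superlinear drift can be transient at every step size, even when the diffusion mixes exponentially fast \cite{RT,MSH}. A functional inequality for the Gibbs measure is therefore not enough to show that training converges.

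\smallskip
\noindent\emph{Problem Statement:} Let $\ell_\xi$ be the loss on a batch $\xi$. We study
\begin{equation}\label{eq:sgd}
\theta_{k+1}=(1-\eta\lambda)\theta_k-\eta\nabla\ell_{\xi_k}(\theta_k)+\sigma Z_k ,
\end{equation}
where the batches $\xi_k$ are i.i.d.\ and the $Z_k$ are independent standard Gaussian vectors. The objective is $\F(\theta)=\E\ell_\xi(\theta)+\frac\lambda2|\theta|^2$.
\begin{quote}
\emph{Does \eqref{eq:sgd}, without clipping or projection, converge on a full Transformer? For which step sizes, and to what?}
\end{quote}

\noindent\emph{Prior Work and Challenges:} The standard analysis of \eqref{eq:sgd} assumes a Lipschitz gradient and dissipativity \cite{RRT}. Villani's condition has been used to prove convergence of Langevin Monte Carlo for depth-two networks \cite{KJM}, and of the diffusion for the query and key matrices of one attention layer under suitable radial penalties \cite{SKF}. For wide feed-forward networks with bounded activations there are loss bounds for the diffusion \cite{TGH} and Poincar\'e inequalities \cite{TJB}. For scale-invariant losses, SGD with weight decay has been shown to mix near a manifold of minimizers as $\eta\lambda\to0$ \cite{LWY}.

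Superlinear gradients are usually handled by changing the algorithm, either by taming the drift \cite{BDMS,LS,LMS} or by discarding exploding trajectories \cite{MT}. The o-minimal analysis in \cite{DDKL} covers general deep networks, but it assumes bounded iterates and yields only critical points. We know of no valid earlier proof that \eqref{eq:sgd} has a stationary law on a deep Transformer. Heavy tails in SGD have been derived from multiplicative minibatch noise \cite{GSZ,HMa}. The mechanism found here needs no minibatch noise.

We make three contributions.
\begin{enumerate}
\item We prove geometric ergodicity for every $\sigma>0$ under an explicit step-size condition (Theorem~\ref{thm:erg}). The condition is sharp when the final gain and bias are frozen (Corollary~\ref{cor:sharp}).
\item We prove convergence to the Gibbs measure up to $\tilde O(\sqrt\eta)$, uniformly in time and in the data (Theorem~\ref{thm:gibbs}), and deduce global optimization (Corollary~\ref{cor:opt}). The main step constructs a corridor that leads back to the origin through the steep parts of the landscape at logarithmic cost.
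\item We show that a single attention layer gives the stationary law a power-law tail (Theorem~\ref{thm:tail}).
\end{enumerate}

Sec.~\ref{sec:pre} fixes the setting, and Sec.~\ref{sec:meth} proves ergodicity. Sec.~\ref{sec:geo} constructs the corridors, and Sec.~\ref{sec:opt} applies them. Sec.~\ref{sec:tail} treats the tails. Secs.~\ref{sec:disc} and~\ref{sec:concl} discuss the results, and the Appendix contains one auxiliary estimate.

\section{Theoretical Preliminaries}\label{sec:pre}

\subsection{Notation and the Training Chain}

Let $\ell_1,\dots,\ell_M:\R^d\to\R$ be the losses of all possible examples. For a language model, these are indexed by the finitely many pairs of a context and a next token. A \emph{batch} is a probability vector $\xi\in\R^M$, and $\ell_\xi=\sum_i\xi_i\ell_i$. The data set and the sampling scheme enter only through the law $\rho$ of $\xi$, which is arbitrary.

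We set $\nabla\ell_i=0$ where $\ell_i$ is not differentiable, and put $\nabla\ell_\xi=\sum_i\xi_i\nabla\ell_i$. Write
\[
a=1-\eta\lambda,\qquad T_\xi\theta=a\theta-\eta\nabla\ell_\xi(\theta),\qquad G=\sum_i|\nabla\ell_i| .
\]
The transition kernel of \eqref{eq:sgd} is $P$. Norms are Euclidean, and $B(x,r)$ is an open ball. The \emph{Langevin regime} means that $\beta>0$ is fixed, $\sigma^2=2\eta/\beta$, and $\eta$ is small. The Gibbs measure is $\mu\propto e^{-\beta\F}$.

The positive constants $c,C$ may change from line to line and may depend on $\lambda$ and the $\ell_i$. In the Langevin regime they may depend on $\beta$ but not on $\eta$. Outside Sec.~\ref{sec:tail}, no constant or smallness threshold depends on $\rho$ or $\theta_0$.

\subsection{Transformer Forward Map}\label{sec:model}

We use the pre-norm architecture with width $m$ and vocabulary size $V$. The residual stream starts at $h_j=E_{x_j}+p_j$, $1\le j\le n$, the sum of a token embedding and a positional embedding. Put $\LN(h)=\bar h/\sqrt{\epsilon+|\bar h|^2/m}$, where $\bar h$ is $h$ minus the mean of its coordinates and $\epsilon>0$. Each sublayer reads $\tilde h_j=\gamma\odot\LN(h_j)+b$, with its own gain $\gamma$ and bias $b$.

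A block consists of two sublayers. The first applies causal multi-head softmax attention to the queries $W_Q\tilde h_j$, keys $W_K\tilde h_j$ and values $W_V\tilde h_j$. If the concatenated result is $o_j$, it adds $W_Oo_j+b_O$ to $h_j$. The second adds $W_2\varphi(W_1\tilde h_j+b_1)+b_2$ to $h_j$, where $\varphi$ is GELU, SiLU or ReLU. After the last block, the logits are
\begin{equation}\label{eq:logits}
z=U\bigl(\gamma_f\odot\LN(h_n)+b_f\bigr),
\end{equation}
and the loss is the cross-entropy. The matrix $U$ is not tied to the embeddings. All parameters are trained, except that we also allow a \emph{frozen final norm}, meaning $\gamma_f=\mathbf 1$ and $b_f=0$.

\subsection{Tame Normalized Losses}

Split $\theta=(u,w)$ into a \emph{head} $u$ and a \emph{body} $w$. For a point $x\in\R^d$ we write $u(x)$ and $w(x)$ for its two parts. Our convergence theorems use only the following properties.
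\begin{itemize}
\item[(A1)] The $\ell_i$ are definable in an o-minimal expansion of the real exponential field.
\item[(A2)] There are $K_0,\kappa\ge0$ such that
\[
0\le\ell_i\le K_0(1+|u|^2),\qquad |\nabla_u\ell_i|\le K_0+\kappa|u|,\qquad \langle u,\nabla_u\ell_i\rangle\ge-K_0 .
\]
\item[(A3)] The $\ell_i$ are smooth, with polynomially bounded first and second derivatives.
\end{itemize}
We assume (A1) and (A2) throughout, and (A3) from Sec.~\ref{sec:opt} on. Assumption (A2) places no bound on $\nabla_w\ell_i$.

We use standard facts about definable sets \cite{vdD}: the monotonicity theorem and $C^2$ cell decomposition, both uniform in parameters; definable choice; the fiber formula for dimension; and the inequality $\dim(\overline E\setminus E)<\dim E$ for nonempty $E$. In particular, each $\ell_i$ is $C^2$ outside a closed null set.

\begin{lemma}[Transformers Are Tame and Normalized]\label{lem:model}
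Let $u$ consist of the trained parameters among $U,\gamma_f,b_f$. The Transformer losses satisfy (A1) and (A2), with $\kappa=0$ for a frozen final norm and $\kappa^2=2(m+1)$ otherwise. For GELU and SiLU they satisfy (A3).
\end{lemma}

\begin{proof}
The losses are built from semialgebraic maps, $\exp$, $\log$ and the error function. They are thus definable in the Pfaffian closure of the real field, which is o-minimal \cite{Spe}. Smooth maps whose derivatives of every order are polynomially bounded are closed under composition, which gives (A3).

As a function of $z$, the cross-entropy is nonnegative and convex, equals $\log V$ at $0$, and has $|\nabla_z\ell|\le\sqrt2$. Hence $\ell\le\log V+\sqrt2|z|$ and $\langle z,\nabla_z\ell\rangle\ge-\log V$. The logits are homogeneous in $u$ of degree one or two, so $\langle u,\nabla_u\ell\rangle\ge-2\log V$. Since $|\LN|\le\sqrt m$, we have $|z|\le C(1+|u|^2)$. For a frozen final norm, $|\nabla_U\ell|\le\sqrt{2m}$. Otherwise $|\nabla_U\ell|^2\le2(m+1)|(\gamma_f,b_f)|^2$ and $|\nabla_{(\gamma_f,b_f)}\ell|^2\le2(m+1)|U|^2$.
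\end{proof}

\subsection{Harris' Theorem}

We use this special case of \cite[Theorems~1.2 and~1.3]{HM}. Let $Q$ be a Markov kernel and let $\U\ge0$ be a finite measurable function with $Q\U\le\frac12\U+1$. Suppose that, for some probability measure $\nu$ and some $\varepsilon\in(0,1)$, we have $Q(x,\cdot)\ge\varepsilon\nu$ whenever $\U(x)\le8$. Then $Q$ has a unique invariant law $\pi_Q$, this law satisfies $\int\U\,d\pi_Q\le2$, and
\begin{equation}\label{eq:harris}
\|Q^j(x,\cdot)-\pi_Q\|_\TV\le(3+\U(x))\,e^{-\varepsilon j/12}.
\end{equation}
If $Q$ is a power of $P$, then $\pi_Q$ is also the unique invariant law of $P$, and $\|P^k(x,\cdot)-\pi_Q\|_\TV$ is nonincreasing in $k$.

\section{Methodology}\label{sec:meth}

The gradient bound of \cite{DD} becomes true after averaging, when the head is bounded. The reason is the classical fact that a tame function oscillates a bounded number of times on each line; see \cite{YC}.

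\begin{lemma}[Mean Gradient Bound]\label{lem:mean}
For a cube $\mathcal Q$ with center $x$ and sides of length $r$ parallel to the axes,
\[
\int_{\mathcal Q}G\le C\bigl(1+|u(x)|^2+r^2\bigr)r^{d-1}.
\]
There is $C_0>0$ such that $\E G(x+\sigma Z)\le C_0\sigma^{-1}(1+|u(x)|^2+\sigma^2)$ for all $x$ and all $\sigma>0$.
\end{lemma}

\begin{proof}
By (A1) there is $N$ such that each $\ell_i$ has at most $N$ monotone pieces on each line parallel to an axis. On a segment $I$ in direction $j$, this gives $\int_I|\partial_j\ell_i|\le N\sup_I\ell_i$. Fubini's theorem and (A2) prove the first claim. For the second, tile $\R^d$ by cubes of side $\sigma$ centered at $x+\sigma j$, $j\in\mathbb Z^d$. On the $j$th cube the density of $x+\sigma Z$ is at most $C\sigma^{-d}e^{-|j|^2/4}$. Now sum the first bound over $j$.
\end{proof}

Call $\eta>0$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\bigl(\kappa=0\ \text{ and }\ 0<\eta\lambda<2\bigr)\qquad\text{or}\qquad
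\Bigl(0<\eta\lambda\le1\ \text{ and }\ \eta<\frac{2\lambda}{\lambda^2+\kappa^2}\Bigr).
\end{equation}
A single gradient step can increase the norm enormously. We therefore evaluate the Lyapunov function after the gradient step, so that the noise acts before the next gradient is taken.

\begin{lemma}[Drift]\label{lem:drift}
Let $\eta$ be admissible and $\sigma>0$. There are $A,D>0$ and $\bar q\in(0,1)$, independent of $\rho$, such that
\[
\Phi(x)=|w(x)|+A|u(x)|^2,\qquad \U(\theta)=D^{-1}\E\Phi(T_\xi\theta)
\]
satisfy $P^k\U\le\bar q^{\,k}\U+1$ for all $k$. In the Langevin regime one can take $\bar q=1-\eta\lambda/2$ and $A,D\in[c/\sigma,C/\sigma]$.
\end{lemma}

\begin{proof}
By (A2), $|u(T_\xi\theta)|^2$ is at most $(|a||u|+\eta K_0)^2$ in the first case of \eqref{eq:adm}. In the second case it is at most $a^2|u|^2+2\eta K_0+\eta^2(K_0+\kappa|u|)^2$. In both cases $a^2+\eta^2\kappa^2<1$, so
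\[
|u(T_\xi\theta)|^2\le q|u|^2+K_1
\]
for some $q\in[|a|,1)$ and $K_1\ge0$. For small $\eta$ we may take $q=a$ and $K_1=C\eta$. It follows that
\begin{equation}\label{eq:Ubound}
D\,\U(\theta)\le q\Phi(\theta)+\eta G(\theta)+AK_1 .
\end{equation}
Choose $A=2C_0\eta/(\sigma(1-q))$ and $\bar q=(1+q)/2$. Lemma~\ref{lem:mean} then gives
\[
D\,\E\,\U(x+\sigma Z)\le\bar q\,\Phi(x)+K_2,\qquad
K_2=\sigma\sqrt d+A\bigl(d\sigma^2+(1-q)(1+\sigma^2)+K_1\bigr).
\]
Put $x=T_\xi\theta$, average over $\xi$, and choose $D=K_2/(1-\bar q)$. This yields $P\U\le\bar q\,\U+1-\bar q$, which we iterate. In the Langevin regime $1-q=\eta\lambda$ and $c\sigma\le K_2\le C\sigma$, which gives the last claim.
\end{proof}

\begin{theorem}[Geometric Ergodicity]\label{thm:erg}
Assume (A1) and (A2). Let $\eta$ be admissible and $\sigma>0$. Then \eqref{eq:sgd} has a unique invariant law $\pi_\eta$. With $H_0=1+|\theta_0|^2+G(\theta_0)$, for every $\theta_0$ and $k$,
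\[
\|P^k(\theta_0,\cdot)-\pi_\eta\|_\TV\le CH_0e^{-ck},\qquad \E|\theta_k|\le CH_0,\qquad \int|\theta|\,d\pi_\eta\le C .
\]
Here $c$ and $C$ may depend on $\eta$ and $\sigma$, but not on the data or the batch size.
\end{theorem}

\begin{proof}
If $\U(\theta)\le8$, then $\Phi(T_\xi\theta)\le16D$ with probability at least $1/2$. On this event $T_\xi\theta$ lies in a fixed ball. Hence $P(\theta,\cdot)\ge\varepsilon\nu$, where $\nu$ is uniform on $B(0,1)$ and $\varepsilon>0$ does not depend on $\rho$. Choose $J$ with $\bar q^J\le1/2$ and apply \eqref{eq:harris} to $P^J$, with minorizing measure $\nu P^{J-1}$. By \eqref{eq:Ubound}, $\U(\theta_0)\le CH_0$. The moment bounds follow from $\E|\theta_{k+1}|\le C(1+\E\,\U(\theta_k))$.
\end{proof}

\subsection{Necessity of the Step-Size Condition}

\begin{corollary}[Exact Stability Threshold]\label{cor:sharp}
Consider a Transformer with a frozen final norm, and let $\eta,\sigma>0$ and $\lambda\ge0$. Then \eqref{eq:sgd} has an invariant law if and only if $0<\eta\lambda<2$. In that case it is geometrically ergodic.
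\end{corollary}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:model} and Theorem~\ref{thm:erg}. For necessity, note that the coordinates of $\nabla_z\ell$ sum to zero. Thus $\zeta=U^\top\mathbf1$ evolves as $\zeta_{k+1}=a\zeta_k+\sigma\sqrt V Z_k'$, with $Z_k'$ standard Gaussian. If $|a|\ge1$, the variance of $\zeta_k$ given $\theta_0$ tends to infinity. The probability that $\zeta_k$ lies in a given bounded set then tends to zero, which excludes an invariant law.
\end{proof}

\section{Geometry of the Landscape at Infinity}\label{sec:geo}

In the Langevin regime, Lemma~\ref{lem:drift} confines the chain only to $|\theta|\lesssim\eta^{-1/2}$. At that distance the landscape can vary on scales far below one noise step, and the chain need not resemble the diffusion. We must show that it cannot be trapped there. The plan is to follow the ray $e^{-t}x$ traced by weight decay, up to a bounded offset that avoids large gradients as far as possible.

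\subsection{Walls and Holes}

Both parts of the next lemma are familiar in tame geometry \cite{KP,YC}. We include the short proofs.

\begin{lemma}[Walls and Holes]\label{lem:walls}
(i) There is a closed definable set $\W\subset\R^d$ with empty interior such that $G(\theta)\le C(1+|u|^2)/r$ whenever $0<r\le1$ and $B(\theta,r)\cap\W=\emptyset$.

(ii) Let $(E_p)$ be a definable family of subsets of $\R^d$ with empty interior. There is $c>0$ such that, for all $p$ and $r$, every ball of radius $r$ contains a ball of radius $cr$ disjoint from $E_p$.
\end{lemma}

\begin{proof}
(i) Take a cell decomposition such that, on each open cell, every $\ell_i$ is $C^2$ and every $\partial_j^2\ell_i$ has constant sign. Let $\W$ be the complement of the union of the open cells. A ball $B(\theta,r)$ that misses $\W$ lies in one cell. Hence $\ell_i$ is convex or concave on each of its diameters parallel to an axis, and $|\partial_j\ell_i(\theta)|\le r^{-1}\sup_{B(\theta,r)}\ell_i$.

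(ii) By adding the center and radius to the parameters, we may assume the ball is $B(0,1)$. If the claim fails, definable choice gives $p(t)$, $0<t<1$, such that $E_{p(t)}$ meets every ball of radius $t$ inside $B(0,1)$. The set $E=\{(y,t):y\in E_{p(t)}\}$ has dimension at most $d$. But $\overline E\setminus E$ contains $B(0,1)\times\{0\}$, which has dimension $d$. This is a contradiction.
\end{proof}

\subsection{Corridors Through the Walls}

Seen from the moving point $e^{-t}x$, the walls $\W$ can move arbitrarily fast, and some of them must be crossed. Keeping a Brownian path in a corridor of radius $r(t)$ costs about $\int r^{-2}dt$ in log-probability. We show that the crossings cost only $O(\log(1/h))$ if walls may be ignored below scale $h$. We first treat the plane.

\begin{lemma}[Crossing Monotone Curves]\label{lem:plane}
Let $N\ge1$, $b\in(0,1)$, $h\in(0,\frac12)$ and $H\ge1$. Let $f_1<f_2<\cdots$ be at most $N$ continuous, strictly monotone functions on $[-2b,2b]$. There are Lipschitz functions $s:[0,H]\to[-b,b]$ and $R:[0,H]\to(0,b]$ such that
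\[
|s'|+|R'|\le\frac3R\ \text{ a.e.},\qquad \int_0^H\frac{d\tau}{R^2}\le C(N,b)\Bigl(H+\log\frac1h\Bigr),
\]
and $R(\tau)\le h+|s(\tau)-\tilde s|$ whenever $f_i(\tilde s)=\tau$.
\end{lemma}

\begin{proof}
Suppose $f_i$ and $f_{i+1}$ are monotone in opposite directions. Then $\max f_i$ and $\min f_{i+1}$ are attained at the same endpoint, so $\max f_i<\min f_{i+1}$. Insert a constant function strictly between each such pair. We now have at most $2N$ functions. The constants cut the $\tau$-axis into at most $N$ \emph{periods}, and the nonconstant graphs within one period all have the same direction.

Put $\varrho=b/(16N^2)$ and define
\[
D_f(s,\tau)=\min_{|\tilde s|\le2b}\bigl(|s-\tilde s|^2+|\tau-f(\tilde s)|\bigr),\qquad
\mathsf R=\min\Bigl(\varrho,\ \min_f\sqrt{h^2+D_f}\Bigr).
\]
Then $\mathsf R\ge\min(\varrho,h)$, $\mathsf R$ is $1$-Lipschitz in $s$, and $\mathsf R^2$ is $1$-Lipschitz in $\tau$. Solve
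\[
s(0)=0,\qquad s'=\pm\bigl(1/\mathsf R(s,\tau)-1/\varrho\bigr),
\]
with the sign $+$ in periods whose graphs decrease and the sign $-$ in the others. Set $R(\tau)=\mathsf R(s(\tau),\tau)$. Then $|s'|\le1/R$ and $|R'|\le3/(2R)$, and the last claim of the lemma holds by definition of $\mathsf R$.

It remains to bound $|s|$ and the integral. Fix a period whose graphs decrease; the other case is symmetric. During this period the minimum over $f$ is attained at a nonincreasing $f$, because a graph in another period is at least as far away as the separating constant. For a nonincreasing $f$ and $\varrho_j=2^{-j}\varrho$, $j\ge0$, let $I$ be the set of times in the period at which
\[
\varrho_j/2\le R<\varrho_j\qquad\text{and}\qquad D_f(s(\tau),\tau)<\varrho_j^2 .
\]
These sets cover the times in the period at which $R<\varrho$.

Let $\tau_1,\tau_2\in I$ with $\tau_2-\tau_1\ge2\varrho_j^2$, and let $\tilde s_1,\tilde s_2$ be the corresponding minimizers in $D_f$. Then $f(\tilde s_1)<f(\tilde s_2)$, so $\tilde s_2<\tilde s_1$ and $s(\tau_2)-s(\tau_1)<2\varrho_j$. Since $s$ is nondecreasing in the period, either $\operatorname{diam}I\le2\varrho_j^2$ or $\int_Is'\le2\varrho_j$. On $I$ we have $s'\le2/\varrho_j$, and also $s'\ge1/(2\varrho_j)$ if $j\ge1$. In either case, therefore,
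\[
\int_Is'\le4\varrho_j\quad(j\ge0),\qquad |I|\le4\varrho_j^2\quad(j\ge1).
\]
Summing over periods, functions and $j$ gives $\int|s'|\le2N^2\cdot8\varrho=b$. Since $I$ is empty when $\varrho_j\le h$, it also gives $\int R^{-2}\le4H/\varrho^2+32N^2\log_2(1/h)$.
\end{proof}

\begin{lemma}[Corridor]\label{lem:corridor}
There is $C$ with the following property. For all $x\in\R^d$, $h\in(0,\frac12)$ and $t_*\ge1$, there are Lipschitz maps $y:[0,t_*]\to B(0,1)$ and $r:[0,t_*]\to(0,1]$ with $|y(0)|\le h$ and
\[
|\dot y|+|\dot r|\le\frac4r\ \text{ a.e.},\qquad \int_0^{t_*}\frac{dt}{r^2}\le C\Bigl(t_*+\log\frac1h\Bigr),\qquad
r(t)\le h+C\dist\bigl(e^{-t}x+y(t),\W\bigr).
\]
\end{lemma}

\begin{proof}
\emph{Stage 1: A common transversal direction.} Put $\phi(t)=\min(1,\sqrt{t+h^2})$ and
\[
\Sigma=\{(Y,t)\in\R^d\times(0,\infty):e^{-t}x+\phi(t)Y\in\W\}.
\]
This is a definable family with parameters $(x,h)$, and each slice at fixed $t$ has empty interior. Take a $C^1$ cell decomposition compatible with it, with the variables ordered as $(x,h,Y,t)$. For fixed $(x,h)$, the part of $\Sigma$ over an open cell in $Y$-space consists of at most $N$ graphs of $C^1$ functions $t_1<t_2<\cdots$. Here $N$ does not depend on $(x,h)$. No $t_i$ is constant on an open set, so all the gradients $\nabla t_i$ are nonzero on a dense open subset of the cell.

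By compactness of a product of spheres, there are $c_0\in(0,1)$ and a finite set $\mathcal E$ of unit vectors with this property: for any $N$ nonzero vectors $v_i$, some $e\in\mathcal E$ satisfies $|\langle e,v_i\rangle|>c_0|v_i|$ for all $i$. Refine the decomposition of $(x,h,Y)$-space so that each condition
\begin{equation}\label{eq:cone}
|\partial_et_i|>c_0|\nabla t_i|,\qquad e\in\mathcal E,
\end{equation}
holds everywhere or nowhere on each open cell in $Y$-space. This does not change $N$. Apply Lemma~\ref{lem:walls}(ii) to the complement of the union of the open cells. We obtain $b>0$, independent of $(x,h)$, and a ball $B(Y_0,3b)\subset B(0,1)$ inside one open cell. Choose $e$ at a point of this ball where no $\nabla t_i$ vanishes. Then \eqref{eq:cone} holds for this $e$ and all $i$ throughout the ball.

\emph{Stage 2: The path.} Define the clock $\tau(t)=\int_0^t\phi^{-2}$, so that $t_*\le\tau(t_*)\le t_*+2\log(1/h)$. Apply Lemma~\ref{lem:plane} with $H=\tau(t_*)$ and $f_i(s)=\tau(t_i(Y_0+se))$. Set
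\[
Y(t)=Y_0+s(\tau(t))e,\qquad y(t)=\phi(t)Y(t),\qquad r(t)=\phi(t)R(\tau(t)).
\]
Then $|y(0)|\le h$ and $\int r^{-2}dt=\int R^{-2}d\tau$. Since $|\dot\phi|\le1/(2\phi)$, we also have $|\dot y|+|\dot r|\le1/\phi+3/r\le4/r$.

\emph{Stage 3: Clearance.} Let $0<t\le t_*$ and $(Y',t)\in\Sigma$, and put $\delta=|Y'-Y(t)|/c_0$. We claim that $R(\tau(t))\le h+\delta$. This is clear if $\delta\ge b$. Otherwise $Y'$ and $Y(t)\pm\delta e$ lie in $B(Y_0,2b)$, and $t=t_i(Y')$ for some $i$. Along the segment from $Y'$ to $Y(t)\pm\delta e$, the derivative of $t_i$ is
\[
\pm\delta\,\partial_et_i+\langle\nabla t_i,Y(t)-Y'\rangle .
\]
By \eqref{eq:cone}, the first term dominates the second. So $t$ lies between the two values $t_i(Y(t)\pm\delta e)$, and $f_i(\tilde s)=\tau(t)$ for some $\tilde s$ within $\delta$ of $s(\tau(t))$. Lemma~\ref{lem:plane} gives the claim. Multiplying by $\phi(t)$ and taking the infimum over $Y'$ proves the last inequality with $C=1/c_0$. The case $t=0$ follows by continuity.
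\end{proof}

\section{Optimization and Generalization Consequences}\label{sec:opt}

In this section we assume (A1)--(A3) and work in the Langevin regime.

\subsection{Return from Infinity}

Let $\chi(v)=\prod_j\cos(\pi\sqrt d\,v_j/2)$ on the cube $\max_j|v_j|<1/\sqrt d$, and let $\chi=0$ elsewhere. Thus $0\le\chi\le1$, $\chi(0)=1$, and $\chi$ vanishes outside $B(0,1)$. Since $\chi$ is the Dirichlet ground state of the cube, comparison with killed Brownian motion gives $\E\chi(v+\varepsilon Z)\ge e^{-C\varepsilon^2}\chi(v)$. Also,
\[
\E\chi(v+\varepsilon Z)=\E\bigl[\chi(v+\varepsilon(Z+p))\,e^{-\langle p,Z\rangle-|p|^2/2}\bigr].
\]
The Cauchy--Schwarz inequality now yields, for all $v,p\in\R^d$ and $\varepsilon>0$,
\begin{equation}\label{eq:chi}
\E\chi^2\bigl(v+\varepsilon(Z+p)\bigr)\ge e^{-|p|^2-C\varepsilon^2}\chi^2(v).
\end{equation}

\begin{lemma}[Following a Tube]\label{lem:tube}
Let $z_0,\dots,z_J\in\R^d$, $r_0,\dots,r_J\in(0,1]$ and $\Gamma\ge1$. Suppose that $G\le\Gamma/r_k$ on $B(z_k,r_k)$ for each $k$. Then $v_k=(\theta_k-z_k)/r_k$ satisfies $\E\chi^2(v_J)\ge e^{-C\Gamma^2\mathcal A}\,\E\chi^2(v_0)$, where
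\[
\mathcal A=\sum_{k<J}\frac{|z_{k+1}-az_k|^2+|r_{k+1}-r_k|^2}{\eta}+\sum_{k\le J}\frac{\eta}{r_k^2}.
\]
\end{lemma}

\begin{proof}
We have $v_{k+1}=v_k+\varepsilon(Z_k+p)$, with $\varepsilon=\sigma/r_{k+1}$ and
\[
\sigma p=(az_k-z_{k+1})+(ar_k-r_{k+1})v_k-\eta\nabla\ell_{\xi_k}(\theta_k).
\]
If $\chi(v_k)\ne0$, then $\sigma|p|\le|z_{k+1}-az_k|+|r_{k+1}-r_k|+\eta(\lambda+\Gamma)/r_k$. Apply \eqref{eq:chi} conditionally on $(\theta_k,\xi_k)$, use $\sigma^2=2\eta/\beta$, and iterate.
\end{proof}

\begin{lemma}[Polynomial Mixing from Every Point]\label{lem:poly}
There is $C_1\ge1$ such that, for small $\eta$ and every $\theta$,
\[
\|P^k(\theta,\cdot)-\pi_\eta\|_\TV\le\eta\qquad\text{whenever}\quad k\ge\eta^{-C_1}\log(2+|\theta|).
\]
\end{lemma}

\begin{proof}
Let $\U$ be as in Lemma~\ref{lem:drift}, and suppose first that $\U(\theta)\le8$. With probability at least $1/2$, the point $x=T_\xi\theta$ satisfies $\Phi(x)\le16D$. Then $|u(x)|\le C$ and $|x|\le C/\sigma\le1/\eta$. Condition on such an $x$, and relabel time so that $\theta_0=x+\sigma Z$.

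\emph{Stage 1: Reaching a fixed ball.} Write $a=e^{-\delta}$, so that $c\eta\le\delta\le C\eta$, and let $J=\lceil\delta^{-1}\log(1/\eta)\rceil$. Take $y$ and $r$ from Lemma~\ref{lem:corridor}, with $h=\sigma$ and $t_*=J\delta$. Put
\[
\tilde z_k=a^kx+y(k\delta),\qquad \bar r_k=\max(r(k\delta),\sigma).
\]
If $r(k\delta)\ge2\sigma$, let $z_k=\tilde z_k$. Otherwise use Lemma~\ref{lem:walls}(ii) to choose $z_k\in B(\tilde z_k,\sigma)$ at distance at least $c\sigma$ from $\W$. In both cases, with $r_k=c_1\bar r_k$ for a small fixed $c_1\in(0,1)$,
\[
\dist(z_k,\W)\ge2r_k,\qquad |z_k-\tilde z_k|\le\min(\sigma,\,2\sigma^2/\bar r_k).
\]
The head is uniformly bounded on the balls $B(z_k,r_k)$. By Lemma~\ref{lem:walls}(i), $G\le C/r_k$ on them.

We next bound $\mathcal A$. The function $r^2$ is $8$-Lipschitz, so $r(t)\le C\bar r_k$ for $|t-k\delta|\le\delta$. Therefore $\sum_k\eta/r_k^2\le C\int r^{-2}$. The Cauchy--Schwarz inequality and the speed bound give
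\[
\sum_k\bigl(|y(k\delta+\delta)-y(k\delta)|^2+|\bar r_{k+1}-\bar r_k|^2\bigr)\le16\,\delta\int r^{-2}.
\]
Moreover, $z_{k+1}-az_k$ differs from $y(k\delta+\delta)-y(k\delta)$ by at most $C\eta(1/r_k+1/r_{k+1})$. Hence $\mathcal A\le C\int r^{-2}\le C\log(1/\eta)$.

Since $|x-z_0|\le2\sigma$ and $r_0\ge c_1\sigma$, inequality \eqref{eq:chi} with $v=0$ gives $\E\chi^2(v_0)\ge c$. By Lemma~\ref{lem:tube}, with probability at least $\eta^C$ we have $\theta_J\in B(z_J,r_J)\subset B(0,4)$.

\emph{Stage 2: Minorization.} From a point $z_0\in B(0,4)$, apply Lemma~\ref{lem:tube} for $J'=\lceil1/\eta\rceil$ steps with
\[
z_k=(1-k/J')z_0,\qquad r_k^2=1-k/(J'+1).
\]
By (A3), $G$ is bounded on $B(0,5)$, and again $\mathcal A\le C\log(1/\eta)$. So the chain reaches $B(0,\sqrt\eta)$ with probability at least $\eta^C$. From there, the law of the next iterate is at least $c$ times the uniform law $\nu$ on $B(0,\sigma)$.

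Thus $Q=P^{J+J'+2}$ satisfies $Q(\theta,\cdot)\ge\eta^C\nu$ on $\{\U\le8\}$. Lemma~\ref{lem:drift} gives $Q\U\le\frac12\U+1$. By \eqref{eq:Ubound} and (A3), $\U(\theta)\le(2+|\theta|)^C$ for every $\theta$. The lemma follows from \eqref{eq:harris}.
\end{proof}

\subsection{Finite-Time Guarantees}

Near the origin the chain can be compared with the diffusion. The following estimate uses standard tools and is proved in the Appendix.

\begin{lemma}[Local Comparison]\label{lem:local}
There are $C_2,C_3$ such that the following holds for small $\eta$. Let $\sqrt{\log(1/\eta)}\le R_*\le R\le\eta^{-1/C_3}$ and $J_R=\lceil C_2R^2/\eta\rceil$. If $|\theta|\le R$ and $J_R\le k\le2J_R$, then
\[
\|P^k(\theta,\cdot)-\mu\|_\TV\le\sqrt{\eta R^{C_3}},\qquad P^k\bigl(\theta,\{x:|x|>R_*\}\bigr)\le Ce^{-cR_*^2}.
\]
\end{lemma}

The second bound makes escapes rarer than any prescribed power of $\eta$, while Lemma~\ref{lem:poly} gives mixing within a fixed power of $1/\eta$ steps. Together they control the chain at all times.

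\begin{theorem}[Convergence to the Gibbs Measure]\label{thm:gibbs}
Assume (A1)--(A3), fix $\lambda,\beta>0$, and let $\sigma^2=2\eta/\beta$. There are $\eta_0>0$ and $C$, independent of the data and the batch size, such that for every $\eta\le\eta_0$ and every $\theta_0\in\R^d$,
\[
\|P^k(\theta_0,\cdot)-\mu\|_\TV\le\sqrt\eta\,\log^C(1/\eta)
\qquad\text{for all}\quad k\ge\frac C\eta\Bigl(|\theta_0|^C+\log\frac1\eta\Bigr).
\]
The same bound holds for $\|\pi_\eta-\mu\|_\TV$.
\end{theorem}

\begin{proof}
Let $R_*^2=C_4\log(1/\eta)$, with $C_4\ge1$ so large that the second bound in Lemma~\ref{lem:local} is at most $\eta^{C_1+2}$. Put
\[
J_*=J_{R_*},\qquad \varepsilon_*=(\eta R_*^{C_3})^{1/2},\qquad k_*=\lfloor\eta^{-C_1-1}\rfloor .
\]
Suppose first that $|\theta_0|\le R_*$ and $J_*\le k\le k_*$. Split the $k$ steps into blocks of length $J_*$, followed by one block of length between $J_*$ and $2J_*$. With probability at least $1-k_*\eta^{C_1+2}\ge1-\eta$, every block starts at norm at most $R_*$. Applying Lemma~\ref{lem:local} to the last block gives
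\[
\|P^k(\theta_0,\cdot)-\mu\|_\TV\le\varepsilon_*+\eta .
\]
For small $\eta$, Lemma~\ref{lem:poly} applies to this $\theta_0$ for all $k\ge k_*$. Taking $k=k_*$ gives $\|\pi_\eta-\mu\|_\TV\le\varepsilon_*+2\eta$. Hence $\|P^k(\theta_0,\cdot)-\mu\|_\TV\le\varepsilon_*+3\eta$ for every $k\ge J_*$.

If $R_*<|\theta_0|\le\eta^{-1/C_3}$, first apply Lemma~\ref{lem:local} with $R=|\theta_0|$. The distance is then at most $\varepsilon_*+4\eta$ for all $k\ge J_R+J_*$.

If $|\theta_0|>\eta^{-1/C_3}$, then $\eta^{-C_1}\le|\theta_0|^{C_1C_3}$. By Lemma~\ref{lem:poly}, the distance is at most $\varepsilon_*+3\eta$ for all $k\ge|\theta_0|^{C_1C_3}\log(2+|\theta_0|)$.
\end{proof}

\begin{corollary}[Global Optimization]\label{cor:opt}
Let $\varepsilon\in(0,\frac12)$ and $\beta=C\varepsilon^{-1}\log(1/\varepsilon)$, with $C$ large. There are $\eta_\varepsilon>0$ and $C_\varepsilon$, independent of the data, such that for every $\eta\le\eta_\varepsilon$ and every $\theta_0$,
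\[
\mathbb P\bigl(\F(\theta_k)>\min\F+\varepsilon\bigr)\le\varepsilon
\qquad\text{for all}\quad k\ge\frac{C_\varepsilon}\eta\Bigl(|\theta_0|^{C_\varepsilon}+\log\frac1\eta\Bigr).
\]
\end{corollary}

\begin{proof}
We have $\F^*:=\min\F\le\F(0)\le K_0$, so a minimizer lies in a fixed ball. On bounded sets $\F$ is Lipschitz, uniformly in $\rho$. Integrating over a ball of radius $1/\beta$ about the minimizer gives $\int e^{-\beta\F}\ge c\beta^{-d}e^{-\beta\F^*}$ for $\beta\ge1$. The integral over $\{\F>\F^*+\varepsilon\}$ is at most $e^{-(\beta-1)(\F^*+\varepsilon)}\int e^{-\F}$. Hence $\mu(\F>\F^*+\varepsilon)\le C'\beta^de^{-\beta\varepsilon}\le\varepsilon/2$, where $C'$ does not depend on $\beta$. Now apply Theorem~\ref{thm:gibbs}.
\end{proof}

When each batch is a fresh sample, $\E\ell_\xi$ is the population risk. Corollary~\ref{cor:opt} is then a distribution-free bound on the regularized population risk of the last iterate.

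\section{Power-Law Tails of the Equilibrium}\label{sec:tail}

The Gibbs measure has Gaussian tails, but $\pi_\eta$ does not. The query weights, key weights and LayerNorm gain of one attention sublayer can amplify one another.

Consider the Transformer of Sec.~\ref{sec:model} with GELU or SiLU, at least one block, $m\ge3$ and $V\ge2$. Assume that all contexts have the same length $n\ge2$. Assume also that $\rho$ has an atom $\xi$; this holds for every finite batch size and for full batches. Fix $\sigma>0$ and an admissible $\eta<1/\lambda$. In this section constants may depend on all of these choices.

Let $e_Q,e_K\in\R^d$ be the coordinate vectors of $(W_Q)_{11}$ and $(W_K)_{11}$ in the last attention sublayer. For $I\in\{Q,K\}$, let $I'$ be the other letter.

\begin{lemma}[Cubic Amplification]\label{lem:kick}
For $I\in\{Q,K\}$ and real $s$ with $|s|\ge1$, there are points $x_I(s)$ and $y_I(s)$, of norm $O(|s|)$ and with head and embeddings independent of $s$, such that
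\[
x_I(s)=se_I+O(1),\qquad T_\xi x_I(s)=y_I(s)+O(1),\qquad T_\xi y_I(s)=c_Is^3e_{I'}+O(|s|),
\]
where $c_I\neq0$.
\end{lemma}

\begin{proof}
\emph{Stage 1: The configurations.} All parameters not mentioned are zero. Take $U=e_1e_1^\top$ and $\gamma_f=\mathbf1$. If every context produces the same final state $h$, the batch loss is $\psi(\LN(h)_1)$. Here $\psi(t)=\log(e^t+V-1)-\bar yt$, and $\bar y$ is the frequency of the first token among the labels. The function $\psi$ is strictly convex, and $t\mapsto\LN(te_1)_1$ has positive derivative. So there is $h^*$ at which the derivative of this loss in direction $e_1$ is nonzero.

Take $p_n=e_1+e_2$. The input to the last attention sublayer is then $h_j=0$ for $j<n$ and $h_n=p_n$, and $\LN(h_n)_1=\LN(h_n)_2=:\nu>0$. In this sublayer take $W_O=e_1e_1^\top$ and the following values, where only the first rows of $W_Q,W_K,W_V$ can be nonzero.
\begin{center}
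\begin{tabular}{@{}lccccc@{}}
\toprule
 & row 1 of $W_Q$ & row 1 of $W_K$ & row 1 of $W_V$ & $\gamma$ & $b$\\
\midrule
$x_K(s)$ & $e_2$ & $se_1$ & $e_2$ & $e_2$ & $0$\\
$y_K(s)$ & $0$ & $ase_1$ & $e_1/g$ & $ge_1$ & $0$\\
$x_Q(s)$ & $se_1$ & $e_2$ & $e_2$ & $e_2$ & $0$\\
$y_Q(s)$ & $ase_1$ & $0$ & $e_1/g$ & $ge_1$ & $(g/\nu)e_1$\\
\bottomrule
\end{tabular}
\end{center}
Here $g=-\eta\omega\nu^2s$, where $\omega\neq0$ is the constant in \eqref{eq:dl} below. Define
\[
\mathsf q=(W_Q\tilde h_n)_1,\qquad \mathsf k=(W_K\tilde h_n)_1-\frac1{n-1}\sum_{j<n}(W_K\tilde h_j)_1 .
\]
At all four points $\mathsf q\mathsf k=0$, so position $n$ attends uniformly. The first value coordinate at position $j$ is $v+\nu\mathbf 1_{j=n}$, with $v\in\{0,1/\nu\}$, and the other value coordinates vanish. Choose $b_O=h^*-p_n-(v+\nu/n)e_1$. The final state is then $h^*$.

\emph{Stage 2: The gradients.} Split $d\ell_\xi$ into the part that passes through the attention weights of this sublayer and the part computed with those weights held fixed. The second part does not involve $W_Q$ or $W_K$. Since $W_V$, $W_V\operatorname{diag}(\gamma)$ and the values are bounded, it is $O(1+|\gamma|+|b|)$.

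Only the weight $\alpha$ that position $n$ gives to itself in the first head affects the first part. At these points,
\[
d\alpha=\frac{n-1}{n^2}\,c_h(\mathsf k\,d\mathsf q+\mathsf q\,d\mathsf k),
\]
where $c_h>0$ is the scale factor of the attention logits. The other query and key coordinates contribute nothing to first order, because both factors vanish. Direct differentiation gives, for every context,
\[
\mathsf k\,d\mathsf q+\mathsf q\,d\mathsf k=
\begin{cases}
\nu^2s\,d\gamma_1+\nu^2\,d(W_K)_{12}&\text{at }x_K(s),\\
\nu^2s\,d\gamma_1+\nu s\,d(b)_1+\nu^2\,d(W_Q)_{12}&\text{at }x_Q(s),\\
asg^2\nu^2\,d(W_Q)_{11}&\text{at }y_K(s),\\
asg^2(\nu^2+1)\,d(W_K)_{11}&\text{at }y_Q(s),
\end{cases}
\]
where $(b)_1$ is the first coordinate of $b$. Therefore
\begin{equation}\label{eq:dl}
d\ell_\xi=\omega(\mathsf k\,d\mathsf q+\mathsf q\,d\mathsf k)+O(1+|\gamma|+|b|),\qquad
\omega=\frac{n-1}{n^2}\,c_h\nu\,\partial_1\bigl[\psi(\LN(\cdot)_1)\bigr](h^*)\neq0 .
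\end{equation}
Substituting into $T_\xi\theta=a\theta-\eta\nabla\ell_\xi(\theta)$ proves the lemma.
\end{proof}

Weight decay next erases the $O(|s|)$ error in Lemma~\ref{lem:kick}, leaving one weight of order $s^2$. The cycle can then repeat.

\begin{theorem}[Power-Law Tails]\label{thm:tail}
In the setting of this section there is $\alpha_*<\infty$ such that, for all large $R$,
\[
R^{-\alpha_*}\le\pi_\eta(|\theta|>R)\le C/R .
\]
In particular, $\pi_\eta$ satisfies no Poincar\'e inequality and no log-Sobolev inequality.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:erg}. For the lower bound, (A3) gives $p\ge1$ such that $T_\xi$ is $C|s|^p$-Lipschitz on the unit balls about $x_I(s)$ and $y_I(s)$. Say that an iterate is \emph{near} one of these points if it is within $|s|^{-p}$ of it. A Gaussian step whose mean is within $O(1)$ of such a point lands near it with probability at least $c|s|^{-pd}$.

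Start near $x_I(s)$, with $|s|$ large. With probability at least $|s|^{-C}$, the chain draws the batch $\xi$, lands near $y_I(s)$, and draws $\xi$ again. The mean of the next iterate is then within $O(1)$ of $x=T_\xi y_I(s)$. By (A2), $u(x)$ is bounded.

Let $j$ be the least integer with $a^j|s|\le1$, so that $j\le C\log|s|$. By Lemma~\ref{lem:mean}, the unit cube centered at $a^ix$ has a subset $H_i$ of volume at least $1/2$ on which $G\le C$. From $H_i$, for any batch, the mean of the next iterate is within $O(1)$ of $a^{i+1}x$. Hence the chain visits $H_0,\dots,H_{j-1}$ in order with probability at least $c^j\ge|s|^{-C}$. Its next mean is within $O(1)$ of
\[
a^jx=s'e_{I'}+O(1),\qquad s'=c_Ia^js^3,\qquad cs^2\le|s'|\le Cs^2 .
\]

We conclude that there is $s_0>1$ with the following property. If $|s|\ge s_0$, the chain moves from near $x_I(s)$ to near $x_{I'}(s')$, in a number of steps determined by $s$, with probability at least $|s|^{-C}$. Moreover $|s|^{3/2}\le|s'|\le|s|^3$.

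Iterate this from $x_K(s_0)$ to obtain $s_0,s_1,\dots$, and stop at the first $l$ with $|s_l|\ge2R$. Then
\[
\sum_{i\le l}\log|s_i|\le3\log|s_l|\le9\log(2R).
\]
The whole sequence of moves thus has probability at least $R^{-C}$, and it ends at norm greater than $R$. The invariant law has a positive density, so it charges the set of points near $x_K(s_0)$. Invariance now gives the lower bound.

Finally, a log-Sobolev inequality implies a Poincar\'e inequality, and the latter implies exponential tails \cite[Secs.~4.4 and~5.1]{BGL}.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Limitations}

Condition \eqref{eq:adm} is explicit, but the other constants are not. They depend on the architecture, including the vocabulary and the context length, and can be very large. We do not claim a running time polynomial in the model size or in $1/\varepsilon$. The proofs use injected noise and an untied output matrix, and they do not cover Adam. Theorem~\ref{thm:tail} is asymptotic in $R$, and it does not show that its mechanism causes the loss spikes seen in practice.

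\subsection{Open Challenges}

The exact tail exponent is unknown. In particular, we do not know when $\int\F\,d\pi_\eta$ is finite, which is why Corollary~\ref{cor:opt} is stated in probability. We also do not know whether $|\theta_0|^C$ in Theorem~\ref{thm:gibbs} can be replaced by $\log(2+|\theta_0|)$. With tied embeddings, large gradients from the body enter the head, and Lemma~\ref{lem:drift} would need a new argument.

\section{Conclusions}\label{sec:concl}

Weight decay makes unmodified noisy SGD converge on Transformers with a final normalization and an untied output matrix, although their gradients grow superlinearly. The normalization bounds the loss in terms of the head, and o-minimality turns this into a bound on the mean gradient and a route back from infinity. For small steps the equilibrium is close to the Gibbs measure in total variation, while its tails remain polynomial.

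\appendices
\section{Proof of the Local Comparison Lemma}

Stage~1 follows the Lyapunov method of \cite{BBCG}. Stage~3 is a Girsanov comparison as in \cite{RRT}, using the cancellation of minibatch noise exploited in \cite{DNR}. We choose $C_3$ last, so that $\eta R^C\le1$ for each of the finitely many exponents $C$ that occur. Since $R^2\ge\log(1/\eta)$, we may assume that $R$ is large.

\emph{Stage 1: The Gibbs measure.} By (A2), $\frac\lambda2|\theta|^2\le\F\le C(1+|\theta|^2)$. Thus the normalizing constant of $\mu$ lies in $[c,C]$, and $\mu(|\theta|>r)\le Ce^{-cr^2}$.

Let $f$ be smooth and constant outside a compact set. Integration by parts in $u$ gives
\[
\int f^2\bigl(\beta\langle u,\nabla_u\F\rangle-\dim u\bigr)\,d\mu=2\int f\,\langle u,\nabla_uf\rangle\,d\mu .
\]
Since $\langle u,\nabla_u\F\rangle\ge\lambda|u|^2-K_0$, Young's inequality yields $\int|u|^2f^2d\mu\le C\int(f^2+|\nabla f|^2)\,d\mu$. For a large fixed $r_0$, it follows that
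\[
\int f^2\,d\mu\le2\int_{|u|\le r_0}f^2\,d\mu+C\int|\nabla f|^2\,d\mu .
\]
On the convex set $\{|u|\le r_0\}$, the density of $\mu$ is within constant factors of $e^{-\beta\lambda|\theta|^2/2}$. This Gaussian, conditioned on a convex set, has Poincar\'e constant at most $1/(\beta\lambda)$. Subtracting from $f$ its mean under the conditioned Gaussian, we obtain $\operatorname{Var}_\mu f\le C\int|\nabla f|^2d\mu$.

Because $\F$ is smooth and $\mu$ is finite, the diffusion $d\Theta=-\nabla\F(\Theta)\,dt+\sqrt{2/\beta}\,dB$ does not explode and is reversible for $\mu$. By the Poincar\'e inequality, it contracts centered functions in $L^2(\mu)$ at rate $e^{-ct}$ \cite[Ch.~3 and Sec.~4.2]{BGL}.

\emph{Stage 2: A warm start.} Let $\nu_1=P(\theta,\cdot)$. By (A3), $|T_\xi\theta|\le R+1$. The quadratic upper bound on $\F$ gives, for small $\sigma$,
\[
\frac{d\nu_1}{d\mu}\le\sigma^{-d}e^{CR^2}\le e^{C'R^2}.
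\]
Start $\Theta$ from $\nu_1$ and let $t=(k-1)\eta$, which lies in $[C_2R^2/2,\,3C_2R^2]$. For large $C_2$, Stage~1 gives $\|\operatorname{Law}(\Theta_t)-\mu\|_\TV\le e^{-R^2}$.

For the stationary diffusion, the integral form of the equation, (A3) and the Gaussian tails give, for $p\ge2$,
\[
\Bigl\|\sup_{s\le t}|\Theta_s|\Bigr\|_{L^p}\le\|\theta\|_{L^p(\mu)}+t\|\nabla\F\|_{L^p(\mu)}+C\sqrt{pt}\le Cp^C(1+t).
\]
Take $p=R^2$, apply Markov's inequality, and multiply by the bound on $d\nu_1/d\mu$. We obtain $R'=R^C$ such that the diffusion started from $\nu_1$ leaves $B(0,R')$ by time $t$ with probability at most $e^{-R^2}$.

\emph{Stage 3: One step.} Let $\Pi$ be the projection onto the closure of $B(0,R')$. Put $g_\xi(x)=\nabla\ell_\xi(\Pi x)+\lambda\Pi x$ and $g=\E_\xi g_\xi$. These fields are bounded by $\Lambda$ and are $\Lambda$-Lipschitz, for some $\Lambda=R^C$. The \emph{truncated} chain and diffusion use the drifts $-g_\xi$ and $-g$. They agree with the original processes until the first exit from $B(0,R')$.

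Let $X$ be the truncated diffusion started at any point $x$. For $s\le\eta$, put
\[
h_\xi(s)=\sqrt{\beta/2}\,\bigl(g(X_s)-g_\xi(x)\bigr),\qquad
D_\xi(s)=\exp\Bigl(\int_0^s\langle h_\xi,dB\rangle-\frac12\int_0^s|h_\xi|^2\Bigr).
\]
By Girsanov's theorem, weighting by $\bar D=\E_\xi D_\xi(\eta)$ gives $X_\eta$ the law of one step of the truncated chain. It\^o's isometry gives
\[
\E\bar D^2-1=\int_0^\eta\E\bigl|\E_\xi[D_\xi h_\xi]\bigr|^2ds,\qquad
\E_\xi[D_\xi h_\xi]=\E_\xi[(D_\xi-1)h_\xi]+\sqrt{\beta/2}\,\bigl(g(X_s)-g(x)\bigr).
\]
Since $\Lambda^2\eta\le1$, we have $\E(D_\xi-1)^2\le C\Lambda^2\eta$ and $\E|X_s-x|^2\le C\eta$. Hence $\E\bar D^2\le1+C\Lambda^4\eta^2$, uniformly in $x$.

\emph{Stage 4: Many steps.} Let $\mathbb P_1$ be the law of $(\theta_1,\dots,\theta_k)$ for the truncated chain. Let $\mathbb P_2$ be the law of the truncated diffusion at times $0,\eta,\dots,t$. Both start from $\nu_1$. Conditioning successively, we find
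\[
\E_{\mathbb P_2}\Bigl(\frac{d\mathbb P_1}{d\mathbb P_2}\Bigr)^2\le(1+C\Lambda^4\eta^2)^k\le1+\eta R^C\le2 .
\]
Thus $\|\mathbb P_1-\mathbb P_2\|_\TV\le\sqrt{\eta R^C}$, and $\mathbb P_1(E)\le\sqrt{2\mathbb P_2(E)}$ for every event $E$.

Let $E$ be the event that some term of the sequence lies outside $B(0,R')$. By Stage~2, $\mathbb P_2(E)\le e^{-R^2}$, so $\mathbb P_1(E)\le2e^{-R^2/2}$. Removing both truncations gives
\[
\|P^k(\theta,\cdot)-\mu\|_\TV\le\sqrt{\eta R^C}+4e^{-R^2/2}\le\sqrt{\eta R^{C_3}},
\]
because $e^{-R^2/2}\le\sqrt\eta$. Finally, let $E'$ be the union of $E$ and the event that the last term has norm greater than $R_*$. Then
\[
P^k\bigl(\theta,\{x:|x|>R_*\}\bigr)\le\mathbb P_1(E')\le\Bigl(4e^{-R^2}+2\mu(|x|>R_*)\Bigr)^{1/2}\le Ce^{-cR_*^2}.
\]
This proves Lemma~\ref{lem:local}. \hfill$\square$

\end{document}
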